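# Limits of Tangent Space Lasso: Exact Incoherence Thresholds and Failure from Too Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Tangent Space Lasso (TSLasso) selects $d$ functions from a dictionary to parametrize a $d$-dimensional manifold. Its recovery guarantee assumes $\mu K^2d<1$, where $K$ bounds the inverse Gram matrices of the true tangential gradients and $\mu$ bounds their inner products with the other gradients. We find the exact worst-case thresholds for every $d$ and $K>1$. Recovery at all small regularization levels holds if $\mu K\sqrt{d(Kd-1)/(K+d-2)}<1$, and recovery at some level holds if $\mu K\sqrt d<1$. Neither constant 1 can be increased.

We then study dictionaries made of $d$ groups of functions that are permuted by symmetries of the data, like the torsions of a methyl group. Within a group, tangential gradients differ by a small amount $\varepsilon$. We assume accurate tangent spaces and some nondegeneracy, including that the groups do not all have the same signal strength. With high probability, TSLasso run on $n$ tangent spaces selects one function per group if $1\ll n\ll\varepsilon^{-4}$, and does so at no regularization level if $n\gg\varepsilon^{-4}$. For a two-rotor model we compute the limiting success probability across this transition.

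## 1 Introduction

A low-dimensional description of scientific data is most useful when its coordinates are quantities the scientist already understands. In molecular dynamics these are often torsions, the angles of rotation about bonds. Zhang, Koelle and Meilă [1] (see also [2]) treat the search for such coordinates as a selection problem. Their algorithm, TSLasso, runs a Group Lasso [5] on the gradients of candidate functions, projected onto tangent spaces of the data manifold.

They prove recovery under an incoherence condition. Their experiments go well beyond it: the dictionaries contain groups of nearly colinear torsions, yet with 100 tangent spaces TSLasso almost always picks one torsion per group. This raises two questions. How far can the condition be relaxed? Does consistency extend to dictionaries with such groups?

We answer the first question exactly, in the worst case over dictionaries. Put

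$$\Lambda=\frac{Kd-1}{K+d-2},\qquad\text{so that}\quad 1\le\Lambda\le\min(K,d).$$

| Conclusion | Proposition 4.2 of [1] | This paper (sharp) |
|---|---|---|
| Recovery for all small $\lambda$ | $\mu K^2d<1$ | $\mu K\sqrt{d\Lambda}<1$ |
| Range of such $\lambda$ | up to order $\sqrt n$ | $\lambda<n\sqrt{d/K}$ |
| Recovery for some $\lambda$ | $\mu K^2d<1$ | $\mu K\sqrt d<1$ |

The answer to the second question is no. When the functions in a group are related by symmetry, TSLasso chooses among them because sampling error breaks the tie. That error has size $n^{-1/2}$, while the curvature of the loss, which favors keeping several of them, has size $\varepsilon^2$. We construct a torus with five torsions, in which six of the ten pairs are valid parametrizations. As $n\to\infty$, the probability that any tuning of TSLasso returns one of these six tends to zero.

**Problem Statement.** Let $\mathcal M\subset\mathbb R^D$ be a compact $d$-dimensional submanifold, possibly with boundary. Let $\xi_1,\dots,\xi_n$ be independent samples from a law $P$ on $\mathcal M$. The dictionary consists of $C^1$ functions $f_1,\dots,f_p$ defined near $\mathcal M$, with nonzero ambient gradients and values in $\mathbb R$ or a circle. A set $S$ of $d$ functions is a *valid parametrization* if $f_S$ has rank $d$ almost everywhere on $\mathcal M$. Our $n$ counts the points used in the regression, called $n'$ in the experiments of [1]. Tangent spaces may be estimated from a larger sample.

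Section 2 fixes notation and Section 3 rewrites the objective. Section 4 states the main results, Section 5 gives the examples, and Section 6 discusses related work. Proofs are in the supplementary materials.

## 2 Preliminaries: Tangential Gradients

We write $Pg=\int g\,dP$ and $P_ng=n^{-1}\sum_i g(\xi_i)$. The symbols $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ denote Euclidean, operator and Frobenius norms.

Let $T_\xi\in\mathbb R^{D\times d}$ be an orthonormal basis of the tangent space at $\xi$. The tangential gradient of $f_j$ is $x_j(\xi)=T_\xi^\top\nabla f_j(\xi)$. The algorithm uses orthonormal estimates $\hat T_i$, and hence $\hat x_j(\xi_i)=\hat T_i^\top\nabla f_j(\xi_i)$. The *tangent error* is

$$\eta=\max_i\|\hat T_i-T_{\xi_i}\|,$$

with the true bases rotated to make it smallest.

## 3 The TSLasso Objective

### 3.1 Loss Function

TSLasso divides $f_j$ by $\gamma_j$, where $\gamma_j^2=P_n|\nabla f_j|^2$. Let $X_i\in\mathbb R^{d\times p}$ have columns $X_{ij}=\hat x_j(\xi_i)/\gamma_j$. For $\lambda>0$ the algorithm minimizes

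$$J_\lambda(B)=\frac12\sum_{i=1}^n\|I_d-X_iB_i\|_F^2+\frac{\lambda}{\sqrt{dn}}\sum_{j=1}^p|B_{\cdot j}|,$$

where $B_{\cdot j}$ concatenates the $j$th rows of $B_1,\dots,B_n$. It returns the support $\{j:B_{\cdot j}\ne0\}$. In [1], $\lambda$ is tuned so that the support has size $d$.

### 3.2 Reduction to One Weight per Function

We use a known connection between the Group Lasso and optimal design [6, 7]. Set $t=\lambda/(n\sqrt d)$. For $u\in[0,\infty)^p$ define

$$\hat R=\Big(tI+\sum_ju_j\hat x_j\hat x_j^\top\Big)^{-1},\qquad F_t(u)=P_n\operatorname{tr}\hat R+\sum_j\gamma_j^2u_j .$$

We write $R$, or $R_u$, for the same matrix built from the true $x_j$.

**Lemma 3.1.** *The minimizers of $J_\lambda$ and of $F_t$ have the same collection of supports. A vector $u$ minimizes $F_t$ if and only if*

$$P_n|\hat R\hat x_j|^2\le\gamma_j^2\quad\text{for all }j,\qquad\text{with equality when }u_j>0.\tag{1}$$

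*All minimizers give the same $\hat R$ at every sample point.*

We call $f_j$ *active* if $u_j>0$.

## 4 Limits of Support Recovery

### 4.1 Incoherent Dictionaries

Fix $S$ with $|S|=d$. Suppose that $K>1$ and $\mu$ satisfy, for all $i$,

$$\|(X_{iS}^\top X_{iS})^{-1}\|\le K,\qquad |X_{ij}^\top X_{ij'}|\le\mu\quad(j\in S,\ j'\notin S).\tag{2}$$

In the notation of [1], one can take $K=1+\nu_S/\delta^2$ and $\mu=\mu_S\phi_S\Gamma$. Define

$$\mu_1=\frac1{K\sqrt{d\Lambda}},\qquad\mu_2=\frac1{K\sqrt d}.$$

**Proposition 4.1.** *Assume (2).*

*(a) If $\mu<\mu_1$, then for every $t>0$ the support is contained in $S$. It equals $S$ when $t<K^{-1/2}$.*

*(b) If $\mu<\mu_2$, then the support is contained in $S$ for every $t>\mu\sqrt{dK}$. It equals $S$ on the nonempty interval $\mu\sqrt{dK}<t<K^{-1/2}$.*

**Proposition 4.2.** *Let $d\ge1$ and $K>1$. In each case below there is a dictionary of $d+1$ smooth functions on a uniformly sampled flat $d$-ball with the following properties. All ambient gradients have unit length on the ball, (2) holds at every point, and $S$ is the only valid parametrization. With exact tangent spaces and probability at least $1-e^{-cn}$:*

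*(a) if $\mu>\mu_1$, no solution with $t<t_0$ has support $S$;*

*(b) if $\mu>\mu_2$, no solution at any $t$ has support $S$.*

*The constants $c,t_0>0$ do not depend on $n$.*

Proposition 4.1 is deterministic and applies to estimated tangent spaces. Its thresholds are continuous in $K$. So if a strict inequality holds on all of $\mathcal M$ for the dictionary normalized under $P$, it holds in the sample with probability tending to one whenever $\eta\to0$ in probability.

For fixed $K$, the admissible $\mu$ improves from order $1/d$ to order $1/\sqrt d$. The main step is the sharp inequality $P_n\|R\|^2\le K\Lambda$ for the problem restricted to $S$. It uses the two features that distinguish TSLasso from a general Group Lasso: the identity response and the normalization.

The thresholds also show a limitation of this kind of condition. If $\mu<\mu_2$, every true column has squared length at least $1/K$, and every other column has squared length at most $dK\mu^2<1/K$. Sorting the columns by length then already finds $S$. The case for solving a convex program therefore rests on more coherent dictionaries, to which we now turn.

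### 4.2 Colinear Dictionaries with Symmetry

Let the dictionary consist of $d$ groups $\{f_{ka}:a\in\mathbb Z/m_k\}$, with every $m_k\ge2$. Scale it so that $P|\nabla f_j|^2=1$. A *transversal* contains exactly one function from each group.

**Assumption 4.3.** There are $A\ge1$ and $\varepsilon\in(0,1/2)$ such that:

1. For each $k$, an orthogonal map $O_k$ preserves $\mathcal M$ and $P$, satisfies $f_{ka}\circ O_k=f_{k,a+1}$, and fixes the functions of the other groups.
2. On $\mathcal M$ we have $1/A\le|\nabla f_j|\le A$. For every transversal $S$, the matrix $[x_j]_{j\in S}$ has smallest singular value at least $1/A$.
3. For distinct $j,j'$ in one group, $|x_j-x_{j'}|\le A\varepsilon$ on $\mathcal M$ and $P|x_j-x_{j'}|^2\ge\varepsilon^2/A$.
4. For distinct $j,j'$ in one group, $P(|\nabla f_j|^2-|\nabla f_{j'}|^2)^2\ge1/A$.

Item 1 models the relabeling of identical atoms. Items 3 and 4 say that their torsions move almost together along $\mathcal M$, although they are different functions on $\mathbb R^D$. Every transversal is a well-conditioned parametrization. Every other set of size $d$ has a singular value at most $A\varepsilon$ at every point.

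The spread of signal strengths is

$$\Delta=\max_jP|x_j|^2-\min_jP|x_j|^2\in[0,1].$$

We consider a strong and a weak notion of success.

- $\mathcal A$: at every $\lambda$, every solution uses at most one function per group, and at all small $\lambda$ it uses exactly one.
- $\mathcal B$: at some $\lambda$, some solution has a transversal as its support.

On $\mathcal A$, tuning by cardinality succeeds. Outside $\mathcal B$, even an oracle choice of $\lambda$ fails.

**Proposition 4.4.** *There are $c,C>0$, depending only on $p$ and $A$, such that the following hold under Assumption 4.3 with $\varepsilon\le c$.*

*(a) Moderate samples succeed:*
$$\Pr(\mathcal A^c\text{ and }\eta\le\varepsilon^2)\le C\Big(\sqrt n\,\varepsilon^2+n^{-1/2}+\varepsilon\sqrt{\log(1/\varepsilon)}\Big).$$

*(b) Large samples fail:*
$$\Pr(\mathcal B\text{ and }\eta\le c\Delta\varepsilon^2)\le C\exp(-cn\Delta^2\varepsilon^4).$$

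*(c) If the functions are numbered $1,\dots,p$ in any order and $\gamma_j^2$ is replaced by $(1+j/p)\gamma_j^2$, then $\Pr(\mathcal A^c\text{ and }\eta\le\varepsilon^2)\le Ce^{-cn}$.*

For $\Delta$ bounded below, parts (a) and (b) place the transition at $n\asymp\varepsilon^{-4}$. For a fixed model with $\varepsilon\le c$ and $\Delta>0$, part (b) gives $\Pr(\mathcal B)\to0$ under every tangent estimator with $\eta\to0$ in probability. Part (c) shows that breaking the ties deliberately removes the failure, without knowledge of the groups.

## 5 Examples

### 5.1 Flat Dictionaries at the Two Thresholds

Let $\mathcal M$ be the closed unit ball of $\mathbb R^d\times\{0\}$, with ambient coordinates $(\xi,y)$. Let $G$ be a positive definite $d\times d$ matrix with diagonal at most 1, and let $x_1,\dots,x_d$ be the columns of $G^{1/2}$. Put

$$\mathbf e=d^{-1/2}(1,\dots,1)^\top,\qquad x_*=\mu\sqrt{dK}\,\mathbf e,$$

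and assume $|x_*|<1$. The dictionary is

$$f_j=x_j^\top\xi+y\sqrt{1-|x_j|^2}\quad(j\in S=\{1,\dots,d\}),$$

$$f_{d+1}=\chi(x_*^\top\xi)+y\sqrt{1-|x_*|^2\chi'(x_*^\top\xi)^2}.$$

Here $\chi$ is smooth with $0\le\chi'\le1$. We choose it so that $\chi'(x_*^\top\xi)$ vanishes on a small cap of $\mathcal M$ and equals 1 outside a cap of probability $\beta$.

All ambient gradients have unit length on $\mathcal M$. The tangential gradient of $f_{d+1}$ is $\chi'x_*$, which vanishes on the small cap, so only $S$ is valid. Local PCA is exact here once each neighborhood affinely spans $\mathbb R^d$.

For Proposition 4.2(b) we take $G=I/K$. For part (a) with $d\ge2$ we take

$$G=\frac1K\mathbf e\mathbf e^\top+\frac{d-1/K}{d-1}(I-\mathbf e\mathbf e^\top),\tag{3}$$

which has unit diagonal. In both cases $\|G^{-1}\|=1+\|G^{-1}-I\|=K$ and $x_j^\top x_*=\mu$. The thresholds are therefore sharp in the original parameters of [1] as well.

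### 5.2 Two Rotors

A rotor with $m$ identical atoms is the closed curve in $\mathbb C^m$ given by

$$z_a(\theta)=\big(1+\tfrac12\cos\theta_a\big)\,e^{\mathrm i(\theta_a+\varepsilon\sin\theta_a)},\qquad\theta_a=\theta+2\pi a/m .$$

The number $z_a$ is the position of atom $a$ in the plane perpendicular to the bond, and $\arg z_a$ is its torsion. The parameter $\varepsilon$ measures how much the angles between the atoms flex as the rotor turns.

Let $\mathcal M\subset\mathbb R^{10}$ be the product of a rotor with $m_1=2$ and a rotor with $m_2=3$, with independent uniform angles. The dictionary consists of the five torsions. Each of the six transversals maps $\mathcal M$ diffeomorphically onto a torus. The other four pairs have rank one everywhere.

**Proposition 5.1.** *For small $\varepsilon$, this model satisfies Assumption 4.3 with $A$ fixed and $\Delta$ bounded below. Suppose that tangent spaces are exact, $n\to\infty$, and $\sqrt n\,\varepsilon^2\to\zeta\in(0,\infty)$. Then*

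$$\Pr(\mathcal B)\to\Pr\big(|N(0,1)|\ge\kappa\zeta/\sigma\big),\qquad\kappa=8\big(1-\sqrt{2/3}\big),\quad\sigma^2=\frac{113}{32\sqrt3}.$$

*The same limit holds for the event that a support of size two exists and every such support is valid.*

Since $\kappa/\sigma\approx1.03$, the limit is about $0.92$ at $n=0.01\,\varepsilon^{-4}$, $0.30$ at $n=\varepsilon^{-4}$, and $0.002$ at $n=9\,\varepsilon^{-4}$.

## 6 Discussion and Related Work

The closest work is [1], whose conference version is [2]. We quote the statement in [1]. Its proof has a spare factor of $K$ and in fact works under $\mu Kd<1$. Proposition 4.1 improves on this too, since $\Lambda<d$ for $d\ge2$. Like [1], we use the primal-dual witness method [8].

An arXiv version of the ManifoldLasso paper [3] uses a quantity of the form $\mu K\sqrt d$, for a different response and tangential gradients of unit length. With $d$ selected functions and unit tangential gradients, that quantity is at least 1, so it does not cover our setting. Isometry pursuit [4] follows a related convex program with a brute-force search, because its support can be too large. Proposition 4.4 identifies a setting in which TSLasso needs some such modification.

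That Lasso-type methods can be inconsistent without an irrepresentability condition is classical [6, 9]. So is the principle that convexity favors symmetric solutions, both in optimal design [10] and in the grouping effect of the elastic net [11]. What we add is that TSLasso succeeds over a long range of sample sizes before this principle takes over, together with the location and shape of the transition. The reweighting in Proposition 4.4(c) follows the idea of the randomized Lasso [12].

Assumption 4.3 is an idealization, and we do not claim that the data sets in [1] satisfy it. Our failure bound says nothing when $\Delta=0$ or when some group has no symmetry. The results do show that success on a small subsample is not evidence that TSLasso will succeed on the full data set.

# Supplementary Materials

## A Proofs

### A.1 Proof of Lemma 3.1

With the conventions $0/0=0$ and $a/0=\infty$ for $a>0$,

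$$\frac\lambda{\sqrt{dn}}|B_{\cdot j}|=\min_{w_j\ge0}\Big(\frac{|B_{\cdot j}|^2}{2w_j}+\frac{nt^2}2w_j\Big).$$

The minimizing $w_j$ is unique, and it is positive exactly when $B_{\cdot j}\ne0$. Substitute this into $J_\lambda$ and minimize first over $B$. This is a ridge regression, with value

$$\frac12\sum_i\operatorname{tr}\big(I+X_i\operatorname{diag}(w)X_i^\top\big)^{-1}+\frac{nt^2}2\sum_jw_j .$$

For $w_j=\gamma_j^2u_j/t$, the value is $\frac{nt}2F_t(u)$. Every minimizer in either variable extends to a joint minimizer, which proves the claim about supports.

The function $F_t$ is convex with $\partial_jF_t=\gamma_j^2-P_n|\hat R\hat x_j|^2$, which gives (1). The last claim holds because the trace of the inverse is strictly convex on positive definite matrices. ∎

### A.2 Proof of Proposition 4.1

**Lemma A.1.** *At each sample point let $X=[x_1,\dots,x_d]$ be an invertible matrix with $\|X^{-1}\|^2\le K$. Let $U=\operatorname{diag}(u)\succeq0$ be fixed, let $t>0$, and put $R=(tI+XUX^\top)^{-1}$. Suppose that $P_n|x_j|^2\le1$ and $P_n|Rx_j|^2\le1$ for all $j$. Then*

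$$w_j:=u_j^2+2tu_j+t^2K\ge1\quad\text{for all }j,\qquad\text{and}\qquad P_n\|R\|^2\le K\Lambda .$$

*Proof.* Let $x_j^*$ be the columns of $X^{-\top}$. Define

$$r_j=Rx_j,\qquad s_j=R^{-1}x_j^*=tx_j^*+u_jx_j .$$

These are dual bases, so $r_j^\top s_j=1$ and $\sum_js_jr_j^\top=I$. Since $|x_j^*|^2\le K$ and $x_j^\top x_j^*=1$, we have $P_n|s_j|^2\le w_j$. Cauchy–Schwarz applied to $P_n(r_j^\top s_j)=1$ gives $w_j\ge1$.

Write $\rho=P_n\|R\|^2$. If $t^2K\ge1$, then $\rho\le t^{-2}\le K\le K\Lambda$. So assume $t^2K<1$. At each point choose a unit vector $v$ with $|Rv|=\|R\|$, and set

$$q_j=P_n(r_j^\top v)^2,\quad b_j=P_n\big[(r_j^\top v)(s_j^\top v)\big],\quad a_j=P_n(s_j^\top v)^2,\quad Q=\sum_jq_j .$$

Then $0\le q_j\le1$ and $\sum_jb_j=1$. Apply Cauchy–Schwarz separately to the components along $v$ and orthogonal to $v$:

$$b_j^2\le q_ja_j,\qquad(1-b_j)^2\le(1-q_j)(w_j-a_j).$$

Multiply the first inequality by $1-q_j$ and the second by $q_j$, and add. After rearranging,

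$$(q_j-b_j)^2\le(1-q_j)\,q_j(w_j-1).$$

Taking square roots, summing over $j$ and using Cauchy–Schwarz again gives

$$(Q-1)^2\le(d-Q)\Big(\sum_jq_jw_j-Q\Big).\tag{4}$$

Next let $y=X^\top Rv$, so that $y_j=r_j^\top v$. We have $Rv=X^{-\top}y$, whence $\rho\le KQ$. Also $v=tRv+XUy$, so

$$1=t^2\|R\|^2+2t\,y^\top Uy+|XUy|^2\ \ge\ t^2\|R\|^2+\frac1K\sum_j(2tu_j+u_j^2)y_j^2 .$$

Average this and multiply by $K$ to obtain

$$\sum_jq_jw_j\le K+t^2K(Q-\rho).\tag{5}$$

Suppose that $\rho>K\Lambda$. Then $Q>\Lambda$ and $\rho>\Lambda$, so $t^2K(Q-\rho)\le Q-\Lambda$. By (5), $\sum_jq_jw_j-Q\le K-\Lambda$. Now (4) gives

$$(Q-1)^2\le(d-\Lambda)(K-\Lambda)=(\Lambda-1)^2,$$

where the equality is the definition of $\Lambda$ rearranged. This contradicts $Q>\Lambda\ge1$. ∎

*Proof of Proposition 4.1.* Rescale the dictionary so that every $\gamma_j=1$. The columns $X_{ij}$ then have mean squared length at most 1. Let $u$ minimize $F_t$ among vectors supported in $S$. It satisfies (1) for $j\in S$, so Lemma A.1 applies to the matrices $X_{iS}$.

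For $j'\notin S$, condition (2) gives

$$|X_{ij'}|^2\le K|X_{iS}^\top X_{ij'}|^2\le dK\mu^2.$$

Therefore

$$P_n|\hat R\hat x_{j'}|^2\le dK\mu^2\min(K\Lambda,\ t^{-2}).$$

The right side is less than 1 if $\mu<\mu_1$ or if $t>\mu\sqrt{dK}$. In either case $u$ satisfies (1), strictly outside $S$, so it is a global minimizer. Every minimizer has the same $\hat R$ and hence vanishes outside $S$.

If also $t^2K<1$, the inequality $w_j\ge1$ forces $u_j>0$ for all $j\in S$, for each minimizer. ∎

The range $t<K^{-1/2}$ cannot be enlarged. If $X_{iS}=I/\sqrt K$ and all other columns vanish, then $u=0$ satisfies (1) for every $t\ge K^{-1/2}$.

### A.3 Proof of Proposition 4.2

We use the dictionaries of Section 5.1. Since $\mu_1\le\mu_2<(dK)^{-1/2}$, we may decrease $\mu$ so that $|x_*|<1$ while staying above the relevant threshold.

By Hoeffding's inequality, with probability at least $1-e^{-2\beta^2n}$, a fraction at least $1-2\beta$ of the sample has $\chi'=1$. If a minimizer has support $S$, then $R$ is the same at all points. Condition (1) for $f_{d+1}$ then requires

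$$(1-2\beta)\,|Rx_*|^2\le1.\tag{6}$$

*Part (b).* Take $G=I/K$. Then $R$ is diagonal, and the equalities in (1) give $R=\sqrt K\,I$. Hence $|Rx_*|=\mu/\mu_2>1$, which contradicts (6) for small $\beta$. This also proves (a) for $d=1$, where $\mu_1=\mu_2$.

*Part (a), $d\ge2$.* Take $G$ from (3). The minimizer supported in $S$ is unique, because $R$ determines it. Since $G$ is invariant under permutations, all its weights equal one number $a>0$. Thus $R=(tI+aG)^{-1}$. Summing the equalities in (1),

$$d=\operatorname{tr}\big(G(tI+aG)^{-2}\big)\le\frac{\operatorname{tr}G^{-1}}{a^2}=\frac1{a^2}\Big(K+\frac{(d-1)^2}{d-1/K}\Big)=\frac{Kd}{\Lambda a^2}.$$

So $a\le\sqrt{K/\Lambda}$, and

$$|Rx_*|=\frac{\mu\sqrt{dK}}{t+a/K}\ge\frac{\mu\sqrt{dK}}{t+(K\Lambda)^{-1/2}}.$$

The last expression tends to $\mu/\mu_1>1$ as $t\to0$. For small $t_0$ and $\beta$, this contradicts (6) at all $t<t_0$. ∎

### A.4 Proof of Proposition 4.4

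Constants depend only on $p$ and $A$. We assume throughout that $\varepsilon$ is small and $\eta\le\varepsilon^2$. We use two standard facts.

**(F1)** Suppose functions $g_\vartheta$ are bounded by $L$ and are $L$-Lipschitz in $\vartheta$, which ranges over a subset of a ball of radius $L$ in $\mathbb R^{p+1}$. Then
$$\Pr\big(\sup_\vartheta|(P_n-P)g_\vartheta|\ge z\big)\le Ce^{-cnz^2},$$
with constants depending on $L$ and $p$. This follows from Dudley's entropy bound and the bounded differences inequality [13].

**(F2)** If $|g|\le L$, $Pg=0$ and $Pg^2\ge1/L$, then $\Pr(|P_ng|\le z)\le C_L(z\sqrt n+n^{-1/2})$. This follows from the Berry–Esseen theorem [14].

Write $\tau_k=\sum_au_{ka}$ for the total weight of group $k$.

**Lemma A.2.** *There are $c_1,C_1>0$ such that every minimizer satisfies $t+\tau_k\ge c_1$ for all $k$, and every nonzero minimizer lies in*

$$\Theta=\Big\{(t,u):0\le t\le1,\ u\ge0,\ \sum_ju_j\le C_1,\ t+\tau_k\ge c_1\text{ for all }k\Big\}.$$

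*On $\Theta$, the eigenvalues of $R$ and $\hat R$ lie in $[c,C]$, and $\|R-\hat R\|\le C\eta$.*

*Proof.* We have $|\hat x_j-x_j|\le A\eta$. So estimated transversals have smallest singular value at least $1/(2A)$, and estimated columns in one group differ by at most $3A\varepsilon$.

Summing (1) over a transversal gives $P_n\operatorname{tr}\hat R^2\le C$. The equalities in (1) give

$$\sum_j\gamma_j^2u_j=P_n\operatorname{tr}(\hat R-t\hat R^2)\le C,$$

so $\sum_ju_j\le C_1$. If some $u_j>0$, then $\gamma_j^2\le t^{-2}P_n|\hat x_j|^2\le t^{-2}\gamma_j^2$, so $t\le1$.

Fix $k$. At each sample point take a unit vector $v$ orthogonal to one estimated column from every other group. Then

$$\|\hat R\|^{-1}\le v^\top\hat R^{-1}v\le t+A^2\tau_k+C\varepsilon^2.$$

Since $P_n\operatorname{tr}\hat R^2\le C$ and $\varepsilon$ is small, it follows that $t+\tau_k\ge c_1$.

Finally, $\sum_ju_jx_jx_j^\top$ dominates $\min_k\tau_k$ times a convex combination of the matrices $\sum_{j\in S}x_jx_j^\top$ over transversals $S$. The same holds for the estimated columns. This bounds $R$ and $\hat R$ above on $\Theta$. They are bounded below because $t$ and $u$ are bounded. The last claim follows from $R-\hat R=R(\hat R^{-1}-R^{-1})\hat R$. ∎

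For $j,j'$ in one group define

$$D_{jj'}=|Rx_{j'}|^2-|Rx_j|^2=\operatorname{tr}\big(R^2(x_{j'}x_{j'}^\top-x_jx_j^\top)\big).$$

By (1) and Lemma A.2, at any minimizer,

$$u_j>0\quad\Longrightarrow\quad P_nD_{jj'}\le\gamma_{j'}^2-\gamma_j^2+C\eta.\tag{7}$$

Define the sampling errors

$$Z_n=\varepsilon^{-1}\max_{j,j'}\sup_\Theta|(P_n-P)D_{jj'}|,\qquad Y_n=\max_j\Big(|\gamma_j^2-1|+\big|(P_n-P)|x_j|^2\big|\Big).$$

The functions $D_{jj'}/\varepsilon$ are uniformly bounded and uniformly Lipschitz on $\Theta$. Hence (F1) gives

$$\Pr(Y_n+Z_n\ge z)\le Ce^{-cnz^2}.\tag{8}$$

The next lemma is where symmetry enters. Although $D_{jj'}$ can be of order $\varepsilon$, its mean is of order $\varepsilon^2$.

**Lemma A.3.** *Let $(t,u)\in\Theta$.*

*(i) For $j,j'$ in one group, $|PD_{jj'}|\le C\varepsilon^2$.*

*(ii) If $j=(k,a)$ is the only active function in its group and $j'=(k,a+1)$, then $PD_{jj'}\ge c\,u_j\varepsilon^2$.*

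*Proof.* The map $O_k$ carries tangent spaces isometrically to tangent spaces. So the law of the Gram matrix $(x_j^\top x_l)_{j,l}$ is invariant under the cyclic shift of group $k$. Both $\operatorname{tr}R$ and $|Rx_j|^2$ depend on the point only through this Gram matrix.

(i) Let $\bar u$ be obtained by averaging $u$ within each group. By symmetry, $PD_{jj'}=0$ at $\bar u$. Also $\|R_u-R_{\bar u}\|\le C\varepsilon$. So replacing $\bar u$ by $u$ changes $D_{jj'}$ by at most $C\varepsilon^2$.

(ii) For any $u$, let $u'$ be its cyclic shift in group $k$. Put $R'=R_{u'}$ and $E=R'^{-1}-R^{-1}$. Then

$$R'=R-RER+RER'ER.$$

By symmetry $P\operatorname{tr}R'=P\operatorname{tr}R$, so

$$P\operatorname{tr}(R^2E)=P\operatorname{tr}(RER'ER)\ge c\,P\|E\|_F^2.\tag{9}$$

In the present case $E=u_j(x_{j'}x_{j'}^\top-x_jx_j^\top)$, so the left side is $u_jPD_{jj'}$. Moreover,

$$\|E\|_F^2\ge\tfrac12u_j^2\,|x_{j'}-x_j|^2\,|x_{j'}+x_j|^2,$$

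and $|x_{j'}+x_j|\ge1/A$ for small $\varepsilon$. Item 3 of Assumption 4.3 completes the proof. ∎

*Proof of part (a).* Suppose $j\ne j'$ in one group are both active. Apply (7) in both directions and use Lemma A.3(i):

$$|\gamma_j^2-\gamma_{j'}^2|\le C\varepsilon^2+\varepsilon Z_n.\tag{10}$$

This necessary condition does not involve $\lambda$. By (8), $Z_n\le C\sqrt{\log(1/\varepsilon)/n}$ except with probability $C\varepsilon$. Apply (F2) to $g=|\nabla f_j|^2-|\nabla f_{j'}|^2$ and take a union bound over pairs. This shows that (10) holds for some pair with probability at most the bound in (a).

Otherwise, every solution uses at most one function per group. For $t<c_1$, Lemma A.2 shows that every group is active. So $\mathcal A$ holds.

*Proof of part (b).* Suppose a minimizer has a transversal $S$ as its support, and let $u_j$ be its largest weight. Lemma A.3(ii) and (7) give

$$u_j\varepsilon^2\le C(Y_n+Z_n+\eta).\tag{11}$$

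We claim that

$$\Delta\le C(u_j+Y_n+\eta).\tag{12}$$

This is immediate if $u_j\ge c_1/2$. Otherwise $t\ge c_1/2$ and $\|tR-I\|\le Cu_j$. For each $l\in S$, the equality in (1) then gives

$$t^2\gamma_l^2=P_n|x_l|^2+O(u_j+\eta).$$

Hence $P|x_l|^2=t^2+O(u_j+Y_n+\eta)$. By symmetry $P|x_l|^2$ is constant within each group, and $S$ meets every group. This proves (12).

Together, (11) and (12) give $\Delta\varepsilon^2\le C_2(Y_n+Z_n+\eta)$. If $\eta\le\Delta\varepsilon^2/(2C_2)$, then $\mathcal B$ forces $Y_n+Z_n\ge\Delta\varepsilon^2/(2C_2)$. Now apply (8).

*Proof of part (c).* The proofs of Lemma A.2, (7) and (10) remain valid when each $\gamma_j^2$ is multiplied by a number in $[1,2]$. Any two of the new weights differ by at least $1/p-4Y_n$, with $Y_n$ defined from the original weights. For small $\varepsilon$, (10) therefore forces $Y_n+Z_n\ge c$. Apply (8) and conclude as in part (a). ∎

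### A.5 Proof of Proposition 5.1

**The model.** Put $h(\theta)=(1+\frac12\cos\theta)^{-2}$ and $\bar h=Ph=(4/3)^{3/2}$. After dividing the torsions by $\sqrt{\bar h}$, we have $|\nabla f_{ka}|^2=h(\theta_a)/\bar h$. The tangential gradient points along rotor $k$ and has length

$$x_{ka}=\frac{1+\varepsilon\cos\theta_a}{V_k(\theta)\sqrt{\bar h}},$$

where $V_k$ is the speed of the curve. At $\varepsilon=0$,

$$V_k^2=\sum_a\big(\tfrac54+\cos\theta_a\big)=\tfrac54m_k.$$

Thus $x_{ka}=\ell_k+O(\varepsilon)$ uniformly, where $\ell_k=(\frac54m_k\bar h)^{-1/2}$. In particular, $\ell_2/\ell_1=\sqrt{2/3}$ and $\Delta\to\ell_1^2-\ell_2^2>0$.

Cyclically relabeling the atoms shifts $\theta$ by $2\pi/m_k$, which gives item 1 of Assumption 4.3. Items 2–4 follow from the formulas above.

**Entry levels.** The rotors have orthogonal tangent directions, so $F_t$ splits into two problems in which $R$ is a scalar. Put $t_{ka}^2=P_nx_{ka}^2/\gamma_{ka}^2$ and $t_k=\max_at_{ka}$.

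By (1), the function $f_{ka}$ can be active only if $t<t_{ka}$, and rotor $k$ has an active function exactly when $t<t_k$. Also $t_k\to\ell_k$ in probability.

The three numbers $t_{2a}$ are almost surely distinct. Indeed, $t_{2a}^2-t_{2b}^2$ is analytic in the sampled angles, and it is positive when every sample has $\theta_a=0$. So just below $t_2$, exactly one function of rotor 2 is active.

**The first rotor.** Drop the index $k=1$ and put $W=\gamma_1^2-\gamma_0^2$. The error terms below are uniform over $t$ and over minimizers in which this rotor is active.

By Lemma A.2, $R=(t+(u_0+u_1)\ell_1^2)^{-1}+O(\varepsilon)$. The equality in (1) then gives

$$R=\ell_1^{-1}+o_P(1),\qquad u_0+u_1=\frac{\ell_1-t}{\ell_1^2}+o_P(1).$$

The same estimate holds for $R'$, obtained by swapping $u_0$ and $u_1$. Furthermore,

$$x_1^2-x_0^2=-4\varepsilon\ell_1^2\cos\theta\,(1+O(\varepsilon)).$$

Apply the identity in (9) with $E=(u_0-u_1)(x_1^2-x_0^2)$. It gives

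$$PD_{01}=(u_0-u_1)\,P\big[R^2R'(x_1^2-x_0^2)^2\big]=8\ell_1(u_0-u_1)\varepsilon^2+o_P(\varepsilon^2).$$

When $u_0=u_1$, this holds by symmetry. By (8), $\varepsilon Z_n=O_P(\varepsilon/\sqrt n)=o_P(\varepsilon^2)$, so the same expansion holds for $P_nD_{01}$. From (7) with $\eta=0$ we conclude:

$$\text{exactly one function active}\ \Longrightarrow\ |W|\ge\big(8(1-t/\ell_1)-o_P(1)\big)\varepsilon^2,\tag{13}$$

$$\text{both functions active}\ \Longrightarrow\ |W|\le\big(8(1-t/\ell_1)+o_P(1)\big)\varepsilon^2.\tag{14}$$

**The limit.** A transversal support requires $t<t_2$. So by (13), the event $\mathcal B$ implies $|W|\ge(\kappa-o_P(1))\varepsilon^2$.

Conversely, fix $\alpha>0$ and suppose $|W|\ge(\kappa+\alpha)\varepsilon^2$. Outside an event of vanishing probability,

$$\ell_2-\alpha\ell_1/16<t_2<t_1,$$

and (14) rules out two active functions in rotor 1 at every $t\ge\ell_2-\alpha\ell_1/16$. Then supports have size at most one for $t\ge t_2$, meet both rotors for $t<t_2$, and have size two just below $t_2$. So a support of size two exists, and every such support is valid.

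It remains to find the law of $W$. It does not depend on $\varepsilon$, and the central limit theorem gives $\sqrt n\,W\Rightarrow N(0,\sigma^2)$ with

$$\sigma^2=\frac{2Ph^2-2P[h(\theta)h(\theta+\pi)]}{\bar h^2}=\frac{2\cdot\frac{11}8(\frac43)^{7/2}-2\cdot\frac78(\frac43)^{3/2}}{(\frac43)^3}=\frac{113}{32\sqrt3}.$$

The integrals follow from $P(a+\frac12\cos\theta)^{-1}=(a^2-\frac14)^{-1/2}$, by differentiation in $a$ and partial fractions. Hence $W/\varepsilon^2\Rightarrow N(0,\sigma^2/\zeta^2)$. Letting $\alpha\to0$ proves both limits. ∎
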